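# EVALUATION COMPLEXITY OF HIGH-ORDER MODELS WHEN INACTIVE CONSTRAINTS ARE NOT DIFFERENTIATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared constraint violation $\theta$ of a nonlinear program depends only on the violated constraints, but it need not be twice differentiable. Known high-order complexity bounds for its minimization use slack variables, and hence derivatives of every constraint. We determine what is lost when an evaluation returns all constraint values, but derivatives up to order $p\ge2$ only for equalities and for active or violated inequalities. We consider deterministic methods, $q$ inequalities, unrestricted dimension, and known bounds on the initial violation and on the derivatives of the constraint map up to order $p+1$. For $p=2$ and $p=3$, the worst-case number of evaluations needed to obtain $\|\nabla\theta\|\le\varepsilon$ has exact order
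$$\min\Big[\varepsilon^{-2},\ \varepsilon^{-\frac{p+1}{p}}+q^{\frac{2p}{2p+1}}\varepsilon^{-\frac{2p+2}{2p+1}}\Big].$$
For $p\ge4$ this remains a lower bound, and it is attained whenever $q$ lies outside $(\varepsilon^{-2/p^2},\varepsilon^{-(p-1)/(3p)})$. The upper bound comes from an algorithm that violates groups of constraints on purpose in order to read their derivatives. The same bounds, with $\varepsilon=\epsilon^2$, hold for finding either an unscaled $\epsilon$-KKT point or an infeasible point with $\|\nabla\theta\|\le\epsilon^2$.

**Key words.** nonlinear programming, complexity, inequality constraints, high-order models, lower bounds

**AMS subject classifications.** 90C30, 65K05, 90C60, 68Q25

## 1. Introduction.

Derivatives up to order $p$ reduce the cost of finding an $\varepsilon$-critical point of a smooth function from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-(p+1)/p})$ evaluations [4], and this order is optimal [5]. Birgin, Gardenghi, Martínez, Santos, and Toint [3] carried the improvement over to unscaled Karush–Kuhn–Tucker (KKT) conditions, building on the two-phase method of [6]. Their FTarget algorithm is stated entirely in terms of the objective and of
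$$\theta(x)=\|c_{\mathcal E}(x)\|^2+\|c_{\mathcal I}(x)_+\|^2 .$$
An inequality with $c_i(x)<0$ contributes nothing to $\theta$ near $x$. However, $\theta$ need not be twice differentiable, and the high-order bounds of [3] are obtained after introducing slack variables (see (3.10) there). This reformulation changes the information required: every inequality is now differentiated at every iterate.

We ask whether that additional information is needed, and find that the answer depends on the number $q$ of inequalities. Consider deterministic methods in unrestricted dimension, under the smoothness bounds of Assumption A1 below. For $p=2$, derivatives of inactive constraints can be dropped at no cost in order while $q\le\varepsilon^{-3/8}$. Beyond that value the complexity is of order $q^{4/5}\varepsilon^{-6/5}$, until it reaches $\varepsilon^{-2}$ at $q=\varepsilon^{-1}$. From there on, no method improves on the order of steepest descent, whatever the value of $p$. We obtain the exact order for every $q$ when $p\le3$. When $p\ge4$ we obtain it outside one range of $q$, in which our bounds do not match.

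Earlier high-order analyses avoid the kinks of $\theta$ by using slack variables [3, 7], or by restricting high-order inner solvers to equality constraints [9, 11]. We know of no earlier bound better than $O(\varepsilon^{-2})$ in the present setting. The closest lower bound is that of Hamaguchi, Marumo, and Takeda [12], who show that $\Omega(\varepsilon^{-2})$ projections onto a convex set may be needed even for a known quadratic objective. Their oracle is different, and the number of constraints plays no role in their bound. First-order lower bounds for equality constraints appear in [14], and first-order methods for functions with unknown smooth pieces in [13].

Several of our tools are borrowed. Old derivatives are reused, as in lazy Hessian methods [8], and the auxiliary evaluation points come from Ball's complex plank theorem [2]. The lower bound uses the resisting-oracle technique of [5, 12] and switching functions like those of [1]. Its new feature is that the same $q$ constraints are hidden again and again.

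Section 2 describes the problem and the algorithm, whose complexity is bounded in section 3. Section 4 proves the lower bound. Section 5 compares the two bounds and applies them to KKT points, and section 6 concludes.

**Notation.** Norms are Euclidean or the induced multilinear norms, and $v_+=\max[v,0]$ componentwise. The columns of $\nabla c$ are the gradients of the components of $c$, and $B(x,r)$ is a closed ball. We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ that depends only on $p$.

## 2. The problem and an algorithm for its solution.

Consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le0, \tag{2.1}$$
with $m$ equalities and $q\ge1$ inequalities, and put $c=(c_{\mathcal E},c_{\mathcal I})$. Let $\Pi$ leave the equality components of a vector unchanged and replace the others by their positive parts. Then $\Pi$ is nonexpansive, $\theta=\|\Pi c\|^2$, and $\nabla\theta=2\nabla c\,\Pi c$. Until section 5 we study the minimization of $\theta$ from a given point $x_0$. This is Phase 1 of FTarget. Its Phase 2 subproblems have the same form, with one more inequality $f(x)-t\le0$.

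*Assumption A1.* We have $p\ge2$ and $\theta(x_0)\le1$. The map $c$ is $p$ times continuously differentiable, $\|\nabla^jc(x)\|\le1$ for all $x$ and $j=1,\dots,p$, and $\nabla^pc$ is Lipschitz continuous with constant $1$.

Any other fixed bounds reduce to these on multiplying $c$ by a constant.

**Definition 1.** *An evaluation at $x$ returns $c(x)$, together with the derivatives of orders $1,\dots,p$ of the equalities and of those inequalities for which $c_i(x)\ge0$. For $\varepsilon\in(0,1]$, let $N(q,\varepsilon)$ be the least integer with the following property: some deterministic method, on every instance satisfying Assumption A1 with any $n$ and $m$, evaluates a point with $\|\nabla\theta\|\le\varepsilon$ within that many evaluations.*

Our bounds involve the quantities
$$N_1=\varepsilon^{-\frac{p+1}{p}},\qquad N_2=q^{\frac{2p}{2p+1}}\varepsilon^{-\frac{2p+2}{2p+1}},\qquad N_3=q^{\frac{p}{p+2}}\varepsilon^{-\frac{p+3}{p+2}} .$$

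The algorithm takes steps of length at most $\ell\in(0,1]$. Let $J$ be the least positive integer such that $Q=1024^J\ge q$, and set
$$r_j=20\cdot64^{-j}Q\ell\quad(0\le j\le J),\qquad R=r_0=20Q\ell,\qquad \rho=r_J=20Q^{2/5}\ell .$$
For the *levels* $j=1,\dots,J$, set
$$h_j=2^j\ell,\qquad D_j=5\cdot8^jh_j,\qquad \Gamma_j=5\cdot8^j\big[(2r_{j-1})^p+D_j\big].$$
Note that
$$h_j\le D_j\le D_J=\rho/4\le r_j/4,\qquad q\ell\le R/20. \tag{2.2}$$

For each inequality $i$, the algorithm stores an *anchor* $\bar x_i$, at which the derivatives of $c_i$ were returned, and the Taylor polynomial $T_i$ of degree $p$ of $c_i$ at $\bar x_i$. The *age* of $i$ is $\delta_i=\|x_k-\bar x_i\|$, where $x_k$ is the current iterate. It is $\infty$ if there is no anchor yet. Whenever an evaluation at a point $y$ returns the derivatives of $c_i$ and $\|y-x_k\|<\delta_i$, the point $y$ becomes the anchor of $i$.

**Algorithm 2.1 (the Probe algorithm).**

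**Input:** $x_0$, $\varepsilon\in(0,1]$, and $\ell\in(0,1]$.

**Step 0.** Evaluate at $x_0$ and set $k\leftarrow0$.

**Step 1.** For each $j=1,\dots,J$ in turn such that $2^j$ divides $k$, perform the following *sweep*. With $a_i=\nabla T_i(x_k)$, form
$$S=\{i\in\mathcal I:\ r_j/2\le\delta_i\le2r_{j-1},\ \ \|a_i\|\ge\Gamma_j,\ \ c_i(x_k)\ge-2h_j\|a_i\|\}.$$
Split $S$ into *full* batches of $64^j$ indices and at most one smaller batch. For every batch, choose $d_1,d_2\in B(0,D_j)$ such that
$$\max\big[|a_i^Td_1|,|a_i^Td_2|\big]\ge3h_j\|a_i\|\quad\text{for all $i$ in the batch.} \tag{2.3}$$
Then evaluate at the points $x_k\pm d_1$ and $x_k\pm d_2$ of all the batches.

**Step 2.** Let $F=\mathcal E\cup\{i\in\mathcal I:c_i(x_k)\ge0\}$. For $i\in F$, let $\tilde c_i(s)$ be the Taylor polynomial of degree $p$ of $s\mapsto c_i(x_k+s)$ at $s=0$. For $i\notin F$ with $\delta_i\le R$, let
$$\tilde c_i(s)=c_i(x_k)+T_i(x_k+s)-T_i(x_k)-e_i\ell,\qquad e_i=(\delta_i+\ell)^p .$$
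For all other $i$, let $\tilde c_i\equiv-1$. Put $\tilde\theta=\|\Pi\tilde c\|^2$.

**Step 3.** Find $s\in B(0,\ell)$ such that $\tilde\theta(s)\le\tilde\theta(0)-\frac\varepsilon2\|s\|$, and either $\|s\|=\ell$ or $\|\nabla\tilde\theta(s)\|\le\frac\varepsilon2$. Evaluate at $x_k+s$.

**Step 4.** If $\theta(x_k+s)\le\theta(x_k)$ and $\|\nabla\theta(x_k+s)\|\le\varepsilon$, **stop** and return $x_k+s$. Otherwise set $x_{k+1}=x_k+s$ if $\theta(x_k+s)\le\theta(x_k)-\varepsilon\ell/4$, and $x_{k+1}=x_k$ if not. Set $k\leftarrow k+1$ and go to Step 1.

Observe that $\tilde\theta(0)=\theta(x_k)$. Step 3 can be carried out, since any minimizer of $\tilde\theta(s)+\frac\varepsilon2\|s\|$ on $B(0,\ell)$ qualifies.

### 2.1. The meaning of the steps.

An old Taylor polynomial of an inactive constraint matters only if the step violates that constraint. The resulting error in $\nabla\theta$ is roughly $\ell\,\|\nabla c_i\|\,\delta_i^p$. The shift $-e_i\ell$ makes the model an underestimate. As a result, a constraint that causes an error is really violated, and so is refreshed.

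Old constraints with large gradients cause the largest errors, but they are also easy to violate on purpose. Step 1 refreshes them in batches, at four evaluations per batch, before they can spoil a step.

## 3. Finite termination and complexity.

Assumption A1 holds throughout this section. It implies that $\nabla c$ is Lipschitz continuous with constant $1$. It also implies that any subvector $v$ of $c$, and its Taylor polynomial $T$ at $\bar x$, satisfy
$$\|v(x)-T(x)\|\le\|x-\bar x\|^{p+1},\qquad \|\nabla v(x)-\nabla T(x)\|\le\|x-\bar x\|^p. \tag{3.1}$$

We use the complex plank theorem [2]: *if $v_1,\dots,v_b$ are unit vectors in a complex Hilbert space, there is a unit vector $z$ with $|\langle v_i,z\rangle|\ge b^{-1/2}$ for all $i$.*

**Lemma 3.1.** *Step 1 is well defined. After a sweep of level $j$, every $i\in S$ has $\delta_i\le r_j/4$.*

*Proof.* Apply the plank theorem in $\mathbb C^n$ to the real vectors $a_i/\|a_i\|$ of a batch. Let $d_1$ and $d_2$ be the real and imaginary parts of $D_jz$. A batch has at most $64^j$ members, so the left-hand side of (2.3) is at least $D_j8^{-j}\|a_i\|/\sqrt2\ge3h_j\|a_i\|$.

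Given $i$ in the batch, take $d\in\{\pm d_1,\pm d_2\}$ with $a_i^Td\ge3h_j\|a_i\|$. By (3.1) and the definition of $S$,
$$c_i(x_k+d)\ge c_i(x_k)+a_i^Td-(2r_{j-1})^pD_j-\tfrac12D_j^2> h_j\Gamma_j-D_j\big[(2r_{j-1})^p+D_j\big]=0 .$$
The derivatives of $c_i$ are therefore returned at $x_k+d$, and $\|d\|\le r_j/4$ by (2.2). ∎

The next lemma shows that an old constraint which can still be violated has a small gradient.

**Lemma 3.2.** *Suppose that, at Step 2 of iteration $k$, we have $r_j<\delta_i\le r_{j-1}$, and that $c_i$ is positive somewhere in $B(x_k,\ell)$. Then $\|\nabla c_i\|\le2\Gamma_j$ on $B(x_k,\ell)$.*

*Proof.* Let $k'$ be the largest multiple of $2^j$ not exceeding $k$, and put $z=x_{k'}$. Then $B(x_k,\ell)\subseteq B(z,h_j)$.

Every point evaluated since the start of iteration $k'$ lies within $D_J+h_j\le\rho/2$ of $x_k$. Since $\delta_i>\rho$, the anchor of $i$ has not changed during that time. Its distance from $z$ lies in $[r_j/2,2r_{j-1}]$. By Lemma 3.1, the index $i$ was not in the set $S$ of the level-$j$ sweep of iteration $k'$.

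Put $a_i=\nabla T_i(z)$. On $B(z,h_j)$ we have
$$\|\nabla c_i-a_i\|\le(2r_{j-1})^p+h_j\le\Gamma_j .$$
If $\|a_i\|\ge\Gamma_j$, then $\|\nabla c_i\|\le2\|a_i\|$ on this ball. Since $c_i$ is positive at one of its points, $c_i(z)>-2h_j\|a_i\|$. This would place $i$ in $S$. Hence $\|a_i\|<\Gamma_j$, and the result follows. ∎

For the step $s$ of iteration $k$, let $V=\{i\notin F:c_i(x_k+s)>0\}$. We call the iteration *reliable* if $\sum_{i\in V}\delta_i\le R$, where the ages are those used in Step 2.

**Lemma 3.3.** *There is a number $E\lesssim\ell^p+\ell^{p+2}q^p+\ell^{2p+1}q^{2p}$ such that, at every reliable iteration,*
$$|\theta(x_k+s)-\tilde\theta(s)|\le5E\|s\|,\qquad \|\nabla\theta(x_k+s)-\nabla\tilde\theta(s)\|\le8E .$$

*Proof.* For $i\notin F$ with $\delta_i\le R$, (3.1) gives
$$0\le c_i(x_k+s)-\tilde c_i(s)\le2e_i\ell,\qquad \|\nabla c_i(x_k+s)-\nabla\tilde c_i(s)\|\le e_i. \tag{3.2}$$
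Indices outside $F\cup V$ therefore contribute nothing to either value or either gradient. By reliability, (3.2) applies to every $i\in V$.

For an index set $\mathcal W$, let $u$ and $\tilde u$ be the corresponding subvectors of $\Pi c(x_k+s)$ and $\Pi\tilde c(s)$. The contributions of $\mathcal W$ to the two errors are at most
$$\|u-\tilde u\|\,(\|u\|+\|\tilde u\|)\qquad\text{and}\qquad 2\|\nabla c_{\mathcal W}\|\,\|u-\tilde u\|+2\|\nabla c_{\mathcal W}-\nabla\tilde c_{\mathcal W}\|\,\|\tilde u\| .$$

For $\mathcal W=F$ we have $\|u\|\le\sqrt{\theta(x_k)}+\ell\le2$, $\|u-\tilde u\|\le\|s\|^{p+1}$, and $\|\tilde u\|\le3$. The contributions are then at most $5\ell^p\|s\|$ and $8\ell^p$.

For $\mathcal W\subseteq V$, let $G$ bound $\|\nabla c_{\mathcal W}\|$ on $B(x_k,\ell)$, and put $e=(\sum_{i\in\mathcal W}e_i^2)^{1/2}$. Since $c_{\mathcal W}(x_k)<0$, we have $\|\tilde u\|\le\|u\|\le G\|s\|$. By (3.2), the contributions are at most $4Ge\ell\|s\|$ and $6Ge\ell$.

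Apply this first to $\mathcal W=\{i\in V:\delta_i\le\rho\}$, with $G=1$. Here
$$e^2\le(2\rho)^{2p-1}\sum_{i\in V}(\delta_i+\ell)\le2^{2p}\rho^{2p-1}R .$$
Apply it next to each remaining $i\in V$ separately. If $r_j<\delta_i\le r_{j-1}$, Lemma 3.2 gives $Ge\le2^{p+1}\Gamma_jr_{j-1}^{p-1}\delta_i$. The ages sum to at most $R$, so both estimates of the lemma hold with
$$E=\ell^p+2^p\ell\,(\rho^{2p-1}R)^{1/2}+2^{p+1}\ell R\max_{1\le j\le J}\Gamma_jr_{j-1}^{p-1}.$$

It remains to bound $E$. We have $Q\le1024q$, $2^J=Q^{1/10}$, and
$$R\,\Gamma_jr_{j-1}^{p-1}\lesssim 8^j64^{-j(2p-1)}R^{2p}+128^j64^{-j(p-1)}\ell R^p .$$
For $p\ge3$ this yields
$$E\lesssim\ell^p+\ell^{p+1}q^{(4p+3)/10}+\ell^{p+2}q^p+\ell^{2p+1}q^{2p}.$$
Since $(4p+3)/10\le p/2$, the second term is at most the geometric mean of the first and third. For $p=2$ we obtain
$$E\lesssim\ell^2+\ell^3q^{11/10}+\ell^4q^{21/10}+\ell^5q^4 .$$
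The two middle terms are at most $(\ell^2)^{2/3}(\ell^5q^4)^{1/3}$ and $(\ell^2)^{1/3}(\ell^5q^4)^{2/3}$, respectively. ∎

We now fix
$$\ell=\eta_p\min\Big[\varepsilon^{1/p},\ (\varepsilon/q^p)^{1/(p+2)},\ (\varepsilon/q^{2p})^{1/(2p+1)}\Big], \tag{3.3}$$
where $\eta_p\in(0,1]$ depends only on $p$ and is small enough that $E\le\varepsilon/20$.

**Theorem 3.4.** *Suppose that Assumption A1 holds and that $\ell$ is given by (3.3). Then Algorithm 2.1 returns a point $x$ with $\theta(x)\le\theta(x_0)$ and $\|\nabla\theta(x)\|\le\varepsilon$ after at most*
$$\frac{24}{\eta_p}\,\theta(x_0)\,(N_1+N_2+N_3)+20q+6$$
*evaluations.*

*Proof.* At a reliable iteration, Lemma 3.3 and Step 3 give $\theta(x_k+s)\le\theta(x_k)-\varepsilon\|s\|/4$. If $\|s\|<\ell$, they also give $\|\nabla\theta(x_k+s)\|\le\varepsilon$. A reliable iteration thus either stops the algorithm or accepts its step.

Consider the first $K$ iterations. Let $n_a$, $n_u$, and $n_b$ count the accepted steps, the unreliable iterations, and the full batches among them. Then
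$$K\le n_a+n_u+1,\qquad n_a\le\frac{4\theta(x_0)}{\varepsilon\ell}.$$

The potential $\sum_{i\in\mathcal I}\min[\delta_i,R]$ is nonnegative and initially at most $qR$. A change of anchor never increases it, and an accepted step increases it by at most $q\ell\le R/20$. By Lemma 3.1, each full batch of level $j$ decreases it by at least $64^jr_j/4=R/4$. At an unreliable iteration, $\sum_{i\in V}\min[\delta_i,R]\ge R$, and the evaluation in Step 3 brings all these ages to at most $\ell$. The potential then falls by at least $R-q\ell\ge R/4$. Hence
$$n_u+n_b\le4q+n_a/5 .$$
In particular $K$ is bounded, and the algorithm stops.

The sweeps at $k=0$ are empty. There are at most $\sum_j2^{-j}K\le K$ other sweeps, each with at most one batch that is not full. The number of evaluations is therefore at most
$$1+K+4(K+n_b)\le6+5n_a+5(n_u+n_b)\le6+6n_a+20q .$$
Finally, (3.3) gives $1/(\varepsilon\ell)\le(N_1+N_2+N_3)/\eta_p$. ∎

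For large $q$ we use steepest descent instead. If $\theta(x)\le1$, then $\|\nabla\theta(x+s)-\nabla\theta(x)\|\le4\|s\|$ for all $s$. The step $-\nabla\theta(x)/4$ thus decreases $\theta$ by at least $\|\nabla\theta(x)\|^2/8$, and a point as in Theorem 3.4 is found within
$$8\,\theta(x_0)\,\varepsilon^{-2}+1 \tag{3.4}$$
evaluations.

## 4. A lower complexity bound.

The difficult instances consist of $M$ stages. In each stage, $10K$ inequalities form a chain whose links can only be discovered a few at a time. Completing the chain moves a switching variable, which reorients the same inequalities for the next stage.

### 4.1. One stage.

Let $K\ge1$, $y\in\mathbb R^{3K}$, $y_0=1$, and $\phi(t)=(1+e^t)^{-1/2}$ for $t\in\mathbb R$. Let $g(y,t)\in\mathbb R^{10K}$ have the components
$$y_{j-1}-y_j-\tfrac14,\qquad 4(y_j-1),\qquad -4y_j-\tfrac12\qquad(1\le j\le3K),$$
$$\phi(t)\big(y_j-\tfrac12\big)\qquad(2K<j\le3K),$$
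and put $U(y,t)=\|g(y,t)_+\|^2-4\|y\|^2$.

**Lemma 4.1.** (i) *If $\|y\|\ge4\sqrt K$, then $y^T\nabla_yU\ge0$.*
(ii) *If $\|\nabla_yU+2y\|<\frac12$ and $|t|\le1$, then $\partial_tU\le-K/24$.*

*Proof.* (i) If $\alpha$ is affine in $y$, then $y^T\nabla(\alpha_+^2)=2\alpha_+(\alpha-\alpha(0))$. This is at least $2\alpha_+^2$ for every component of $g$ except $\frac34-y_1$, for which it is at least $-1$. The second and third families have squared positive parts summing to at least
$$16\sum_j(|y_j|-1)_+^2\ge8\|y\|^2-48K .$$
Hence $y^T\nabla_yU\ge8\|y\|^2-97K$, which proves (i).

(ii) Half of the $j$th component of $\nabla_yU+2y$ equals
$$-(y_{j-1}-y_j-\tfrac14)_++(y_j-y_{j+1}-\tfrac14)_++16(y_j-1)_+-16(-y_j-\tfrac18)_++\phi^2(y_j-\tfrac12)_+-3y_j,$$
where the second term is absent for $j=3K$ and the fifth for $j\le2K$. By hypothesis, this expression exceeds $-\frac14$ for every $j$.

If a smallest coordinate satisfied $y_j<-\frac14$, the expression would be at most $-8|y_j|+3|y_j|<-1$. So all coordinates are at least $-\frac14$. If $j$ were the first index with $y_j<1$, the expression would be at most
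$$-(\tfrac34-y_j)+2(y_j)_+-3y_j\le-\tfrac14 .$$
So all coordinates are at least $1$. Since $(\phi^2)'\le-\frac16$ on $[-1,1]$, we obtain $\partial_tU=(\phi^2)'\sum_{j>2K}(y_j-\frac12)^2\le-K/24$. ∎

### 4.2. Joining the stages.

Fix three $C^\infty$ functions of one variable.

- $H$ is nondecreasing, equal to $0$ on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$.
- $\zeta$ vanishes on $[-\frac12,\frac12]$ and satisfies $-1\le\zeta'\le0$, with $\zeta'=-1$ on $(-\infty,-1]\cup[1,2]$ and $\zeta'=0$ on $[3,\infty)$. In particular $\zeta\ge-3$.
- $\sigma$ is nondecreasing, equal to the identity on $[0,4]$, and constant and at most $5$ on $[5,\infty)$.

For $z\in\mathbb R^{3K}$ and $t\in\mathbb R^M$, with $t_0=3$ and $\pi(0)=0$, define
$$\pi(z)=\sigma(\|z\|)\frac{z}{\|z\|},\qquad Z(t)=\sum_{k=1}^M\zeta(t_k),\qquad \chi_k(t)=H(2t_{k-1}-3)\,H\Big(1-\sum_{j=k}^MH(2t_j-2)^2\Big).$$

If $\chi_k(t)>0$, then $t_{k-1}>\frac32$, which forces $\chi_j(t)=0$ for all $j<k$. Thus *at most one $\chi_k$ is nonzero at any point*. Moreover, $H$ is flat at its zeros, so all derivatives of $\chi_k$ vanish wherever $\chi_k$ does.

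The derivatives of each order of $\chi_k$ and $\pi$ are bounded independently of $K$, $M$, and $k$. For $\chi_k$, the map $t\mapsto(H(2t_j-2))_j$ acts componentwise, and $v\mapsto H(1-\|v\|^2)$ is supported in the unit ball. For $\pi$, rotational symmetry reduces a derivative of order $r$ to dimension $r+1$. The derivatives of $Z$ of order at least two are bounded in the same sense, while $\|\nabla Z\|\le\sqrt M$.

Given orthogonal matrices $V_1,\dots,V_M$ of order $3K$, put $y=Kz$, $y^{(k)}=KV_k^T\pi(z)$, and
$$\Theta(y,t)=\|y\|^2+\Lambda KZ(t)+\sum_{k=1}^M\chi_k(t)^2\,U(y^{(k)},t_k).$$
For $\|y\|\le4\sqrt K$, both $|U|$ and $|\partial_tU|$ are at most an absolute constant times $K$. We may therefore fix an absolute constant $\Lambda\ge1$ such that, for these $y$, every $t_j$-derivative of the last sum has absolute value at most $(\Lambda-1)K$.

**Lemma 4.2.** *If $t_M\le2$, then $\|\nabla_y\Theta\|\ge1/24$ or $\|\nabla_t\Theta\|\ge K/24$.*

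*Proof.* Suppose that both inequalities fail. When $y$ moves outward along a ray, so does each $y^{(k)}$ (possibly at zero speed), and $\|y^{(k)}\|\ge\min[\|y\|,4K]$. If $\|y\|\ge4\sqrt K$, Lemma 4.1(i) thus shows that the radial derivative of $\Theta$ is at least $2\|y\|$. Hence $\|y\|<4\sqrt K$, and $y^{(k)}=V_k^Ty$ near $y$.

By the choice of $\Lambda$, we have $\partial_{t_j}\Theta\le-K$ whenever $t_j\in(-\infty,-1]\cup[1,2]$. So every $t_j$ lies in $(-1,1)\cup(2,\infty)$. Let $k$ be the least index such that $t_k,\dots,t_M\in(-1,1)$. Then $t_{k-1}>2$, so near $t$ we have $\chi_k=1$ and $\chi_j=0$ for $j\ne k$. Lemma 4.1(ii), applied at $V_k^Ty$, and $\zeta'\le0$ now give $\partial_{t_k}\Theta\le-K/24$. This is a contradiction. ∎

### 4.3. The instances.

Let $\eta>0$ be a small constant depending only on $p$. For $R\in(0,1]$ (unrelated to the $R$ of section 2), put
$$\gamma=\frac{\eta R^{p+1}}{K},\qquad M=\Big\lfloor\frac1{24\Lambda\gamma^2K}\Big\rfloor .$$
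The variable is $x=(\xi,\tau)\in\mathbb R^{3K}\times\mathbb R^{M(K+1)}$, and $x_0=0$. Given a matrix $W$ with orthonormal columns $W_1,\dots,W_M$, set $z=\xi/R$, $t=W^T\tau/R$, and
$$c_{\mathcal E}=\Big(\gamma Kz,\ \sqrt{\tfrac12+w}\Big),\qquad c_{\mathcal I}=\gamma\sum_{k=1}^M\chi_k(t)\,g(y^{(k)},t_k), \tag{4.1}$$
$$w=\gamma^2\Big[\Lambda KZ(t)-4K^2\|\pi(z)\|^2\sum_{k=1}^M\chi_k(t)^2\Big].$$
If $q>10K$, the remaining inequalities are identically $-1$.

**Lemma 4.3.** *If $\eta$ is small enough, then $M\ge1$, and (4.1) satisfies Assumption A1 for all $K$, $R$, $V_k$, and $W$. Moreover, $\theta\ge\frac14$ everywhere, and $\|\nabla\theta\|\ge\gamma^2K/(24R)$ wherever $t_M\le2$.*

*Proof.* Since $\gamma K\le\eta$, a small $\eta$ ensures that $M\ge1$ and that
$$w\ge-3\Lambda\gamma^2KM-100\gamma^2K^2\ge-\tfrac14 .$$
Thus $\theta\ge\frac14$. As at most one $\chi_k$ is nonzero, $\theta=\frac12+\gamma^2\Theta(y,t)$. The gradient bound follows from Lemma 4.2, and $\theta(0)=\frac12+\frac9{16}\gamma^2\le1$.

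Write $g=g^0(y)+\phi(t)g^1(y)$. The affine maps $g^0$ and $g^1$ have linear parts of norm at most $6$ and constant terms of norm at most $8\sqrt K$. Hence $g(y^{(k)},t_k)/K$ and its derivatives of each order in $(z,t)$ are bounded independently of $K$ and $M$. At any point, at most one term of the sum in (4.1) has a nonzero derivative.

It follows that the derivatives of $c_{\mathcal I}$ of orders $1,\dots,p+1$ in $(z,t)$ are $\lesssim\gamma K$. The same holds for $\gamma Kz$. It also holds for $w$, because $\Lambda\gamma^2K\sqrt M\le\sqrt\Lambda\,\gamma K$. Passing to the variable $x$ multiplies these bounds by at most $R^{-(p+1)}$, and so makes them $\lesssim\eta$. Since $\frac12+w\ge\frac14$, the derivatives of the square root are also $\lesssim\eta$. A small $\eta$ thus gives Assumption A1. ∎

**Lemma 4.4.** *For every deterministic method, there are $V_1,\dots,V_M$ and $W$ such that its first $MK$ evaluations on (4.1) are all made at points with $t_M=0$.*

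*Proof.* Divide the evaluations into $M$ consecutive groups of $K$. At the start of group $k$, the matrices $V_1,\dots,V_{k-1}$ and the columns $W_1,\dots,W_{k-1}$ have been fixed.

At the $\nu$th evaluation of the group, made at $(\xi,\tau)$, fix two more orthonormal columns $v_{2\nu-1},v_{2\nu}$ of $V_k$ so that $\xi\in\operatorname{span}\{v_1,\dots,v_{2\nu-1}\}$. At the end of the group, complete $V_k$ arbitrarily. Then choose $W_k$ orthogonal to the earlier columns of $W$ and to all vectors $\tau$ evaluated so far. This imposes fewer than $M(K+1)$ conditions.

With these choices, $t_k=\dots=t_M=0$ at every point of group $k$. It remains to check that the answer at such a point does not depend on choices not yet made.

Near the point, $\zeta(t_j)=H(2t_j-2)=0$ for $j\ge k$, and $\chi_j=0$ for $j>k$. So $c_{\mathcal E}$, the function $\chi_k$, and all terms of $c_{\mathcal I}$ except the $k$th are locally determined by the data already fixed. If $\chi_k$ vanishes at the point, the $k$th term vanishes there with all its derivatives, and we are done.

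Otherwise the $k$th term is the only one present near the point, and $y^{(k)}_j=0$ at the point for $j\ge2\nu$. Consider the components of $g$ that involve some $y_j$ with $j>2\nu$. They include all those that involve $t_k$. Their values are the known negative numbers $-\frac14$, $-4$, $-\frac12$, and $-\frac12\phi(0)$, so the derivatives of the corresponding constraints are not returned. The other components depend only on $v_1,\dots,v_{2\nu}$. ∎

**Theorem 4.5.** *For all $p\ge2$, $q\ge1$, and $\varepsilon\in(0,1]$,*
$$N(q,\varepsilon)\gtrsim\min[\varepsilon^{-2},N_1+N_2].$$
*The bound holds already on instances with $\theta\ge\frac14$ everywhere.*

*Proof.* We may assume that $\varepsilon$ is smaller than a constant depending only on $p$. Suppose first that $q\ge10$, and choose
$$K=\min\big[\lfloor q/10\rfloor,\ \lfloor\eta^2/(25\varepsilon)\rfloor\big],\qquad R=(25K\varepsilon/\eta^2)^{1/(2p+1)}\le1 .$$
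Then $\gamma^2K/R=25\varepsilon$. By Lemmas 4.3 and 4.4, none of the first $MK$ evaluated points has $\|\nabla\theta\|\le\varepsilon$. Moreover,
$$MK\ge\frac1{48\Lambda\gamma^2}=\frac{K}{1200\Lambda\varepsilon R}\gtrsim K^{\frac{2p}{2p+1}}\varepsilon^{-\frac{2p+2}{2p+1}}\gtrsim\min[\varepsilon^{-2},N_2].$$

Since $N_2\lesssim N_1$ when $q<10$, it remains to prove that $N\gtrsim N_1$. This is the bound of [5], which we verify for the present class. Take $c_{\mathcal I}\equiv-1$ and a single equality $c_{\mathcal E}=\sqrt{1/2+w}$ on $\mathbb R^{2M}$, where now
$$w=\gamma_0\Big[\Lambda Z(t)+\sum_{k=1}^M\chi_k(t)^2\phi(t_k)^2\Big],\qquad t=\frac{W^Tx}R,$$
$$R=(7\varepsilon/\eta)^{1/p},\qquad \gamma_0=\eta R^{p+1},\qquad M=\lfloor1/(12\Lambda\gamma_0)\rfloor .$$
Enlarge $\Lambda$ so that $\Lambda-1$ bounds the partial derivatives of the sum. Then $w\ge-\frac14$, and the $x$-derivatives of $w$ of orders $1,\dots,p+1$ are $\lesssim\sqrt\eta$. So Assumption A1 holds for small $\eta$.

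The second paragraph of the proof of Lemma 4.2, with $(\phi^2)'\le-\frac16$ in place of Lemma 4.1(ii), gives $\|\nabla\theta\|\ge\gamma_0/(6R)>\varepsilon$ wherever $t_M\le2$. At the $k$th evaluation, choose $W_k$ orthogonal to the earlier columns and to the first $k$ evaluated points. The answer then depends only on $W_1,\dots,W_k$. The first $M\gtrsim N_1$ evaluated points all have $t_M=0$. ∎

## 5. Discussion.

Put
$$\underline N(q,\varepsilon)=\min[\varepsilon^{-2},N_1+N_2],\qquad \overline N(q,\varepsilon)=\min[\varepsilon^{-2},N_1+N_2+N_3].$$

**Theorem 5.1.** *For all $p\ge2$, $q\ge1$, and $\varepsilon\in(0,1]$, we have $\underline N\lesssim N\lesssim\overline N$. The two bounds have the same order unless*
$$\varepsilon^{-2/p^2}<q<\varepsilon^{-(p-1)/(3p)}. \tag{5.1}$$
*This range is empty for $p=2$ and $p=3$.*

*Proof.* The lower bound is Theorem 4.5. If $q\le1/\varepsilon$, then $q\le N_2$ and $N_1,N_2,N_3\le\varepsilon^{-2}$, so Theorem 3.4 gives the upper bound. If $q>1/\varepsilon$, then $N_2\ge\varepsilon^{-2}$, and we use (3.4).

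Finally, $N_3\le N_1$ exactly when $q\le\varepsilon^{-2/p^2}$, and $N_3\le N_2$ exactly when $q\ge\varepsilon^{-(p-1)/(3p)}$. For $p\le3$ we have $2/p^2\ge(p-1)/(3p)$. ∎

**Table 5.1.** *Exact order of $N(q,\varepsilon)$.*

| | Few inequalities | Intermediate range | $q\ge\varepsilon^{-1}$ |
|---|---|---|---|
| $p=2$ | $\varepsilon^{-3/2}$ for $q\le\varepsilon^{-3/8}$ | $q^{4/5}\varepsilon^{-6/5}$ | $\varepsilon^{-2}$ |
| $p=3$ | $\varepsilon^{-4/3}$ for $q\le\varepsilon^{-2/9}$ | $q^{6/7}\varepsilon^{-8/7}$ | $\varepsilon^{-2}$ |
| $p\ge4$ | $N_1$ for $q\le\varepsilon^{-2/p^2}$ | $N_2$ for $q\ge\varepsilon^{-(p-1)/(3p)}$; undetermined in (5.1) | $\varepsilon^{-2}$ |

The dependence on $q$ is due entirely to the missing derivatives. If all derivatives are returned, we may omit Step 1 and put every index in $F$. Lemma 3.3 then holds with $E=\ell^p$, and $O(N_1)$ evaluations suffice for every $q$.

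These results clarify the role of the slack variables in [3]. Assumption A4 of that paper requires an inner solver that needs $O(\theta(x_0)\varepsilon^{-\alpha})$ evaluations. For fixed $q$, Theorem 3.4 provides $\alpha=(p+1)/p$, up to an additive constant, without slack variables. On the other hand, no deterministic solver that leaves inactive constraints undifferentiated achieves $\alpha<2$ with a constant independent of $q$ and $n$.

We now turn to problem (2.1), and to the strongest termination guarantee of [3], namely $\psi(\epsilon)=\epsilon^2$ with equal primal and dual tolerances $\epsilon\in(0,\frac12)$. The task is to evaluate a point at which either
$$\theta(x)>0.99\,\epsilon^2\quad\text{and}\quad\|\nabla\theta(x)\|\le\epsilon^2, \tag{5.2}$$
or, for some $\lambda$ and some $\mu\ge0$ with $\mu_i=0$ whenever $c_i(x)<0$,
$$\theta(x)\le\epsilon^2\quad\text{and}\quad\|\nabla f(x)+\nabla c_{\mathcal E}(x)\lambda+\nabla c_{\mathcal I}(x)\mu\|\le\epsilon. \tag{5.3}$$

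*Assumption A2.* The objective $f$ satisfies the derivative bounds of Assumption A1, and $0\le f\le1$ wherever $\theta\le\epsilon^2$. Each evaluation also returns $f$ and its first $p$ derivatives.

**Corollary 5.2.** *Under Assumptions A1–A2, with $n$ and $m$ unrestricted, the worst-case number of evaluations that the best deterministic method needs to achieve (5.2) or (5.3) is $\gtrsim\underline N(q,\epsilon^2)$ and $\lesssim\overline N(q,\epsilon^2)$.*

*Proof.* On the instances of Theorem 4.5, with $f=0$, condition (5.3) never holds. This gives the lower bound.

For the upper bound, use Algorithm 2.1 in both of the following phases if $q\le\epsilon^{-2}$, and steepest descent otherwise. First minimize $\theta$ with tolerance $\epsilon^2$. If the resulting point $x'$ does not satisfy (5.2), then $\theta(x')\le0.99\,\epsilon^2$.

In that case put $\omega=\epsilon/20$, and consider $\hat c=\frac12(c_{\mathcal E},\,\omega(f+1),\,c_{\mathcal I})$, in which the new component is an equality. This map satisfies Assumption A1 from $x'$. Its violation $\hat\theta$ satisfies
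$$4\hat\theta=\theta+\omega^2(f+1)^2,\qquad 4\hat\theta(x')\le\epsilon^2 .$$
Minimize $\hat\theta$ from $x'$ with tolerance $\omega^2\epsilon/2=\epsilon^3/800$. At the returned point $\theta\le\epsilon^2$, and hence $f+1\ge1$. Dividing $4\nabla\hat\theta$ by $2\omega^2(f+1)$ gives (5.3), with $(\lambda,\mu)=\Pi c/(\omega^2(f+1))$.

Each of $N_1$, $N_2$, $N_3$, and $\varepsilon^{-2}$ is proportional to $\varepsilon^{-a}$ for some $a\le2$. Reducing the tolerance from $\epsilon^2$ to $\epsilon^3/800$ thus multiplies it by at most $(800/\epsilon)^2$. This is offset by the factor $\hat\theta(x')\le\epsilon^2$ in Theorem 3.4 and in (3.4). The additive term $20q+6$ occurs only when $q\le\epsilon^{-2}$, and it is then $\lesssim\overline N(q,\epsilon^2)$. ∎

For $p=2$, the exact order of this task is therefore
$$\min\big[\epsilon^{-4},\ \epsilon^{-3}+q^{4/5}\epsilon^{-12/5}\big].$$
The bound obtained in [3] with slack variables is $O(\epsilon^{-7/2})$. It can be matched without derivatives of inactive constraints precisely when $q\lesssim\epsilon^{-11/8}$.

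The smaller exponent for small $q$ comes from replacing target following by a single penalty subproblem, started at a nearly feasible point. That idea is known (see [10]). Note also that the lower bound in Corollary 5.2 arises in the feasibility phase. It makes no claim about methods that are given a feasible point.

## 6. Conclusions.

For deterministic methods under Assumption A1, we have measured the value of the derivatives of inactive constraints in minimizing the constraint violation. Doing without them costs nothing in order up to a number of inequalities that grows polynomially with $1/\varepsilon$. Once $q\ge1/\varepsilon$, it removes the whole benefit of high-order models. The transition is determined exactly for second- and third-order models, and outside the range (5.1) for higher orders.

Closing that gap remains open, as does the complexity of randomized methods, to which the argument of section 4 does not apply. Algorithm 2.1 uses known derivative bounds, stores one Taylor polynomial per inequality, and is charged only for evaluations. Whether deliberate violation of nearly active constraints can be made useful in an adaptive implementation has not been examined here.
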